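\documentclass{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Dynamic Free-Rider Problem]{Dynamic Free-Rider Problem:\\ The value of repeated tender offers in symmetric equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An investor needs $K$ of the $N$ shares of a firm, each held by a different shareholder, and may make any number of offers. Sales are final and shareholders behave symmetrically. We prove a revenue equivalence formula for his profit. It implies that, even with full commitment, no adaptive sequence of offers earns more than the profit $\Pi_0$ of the best single tender offer. We then analyze the Harrington--Prokop game of repeated offers without commitment, for large $N$ and $K/N$ bounded away from $0$ and $1$. Every symmetric subgame perfect equilibrium, stationary or not, yields $(1-\delta)\Pi_0+O(1)$, uniformly in the discount factor $\delta$. If $(1-\delta)\Pi_0\to x\in(0,\infty)$, the set of equilibrium profits converges to $[x,\,x+(1-x)^+/e]$. Equilibria in which the investor buys a toehold before bidding disappear at the sharp threshold $x=1$, and stationary ones at $x=1/(e-1)$.
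\end{abstract}
\maketitle

\section{Introduction}
\parskip1pt

We study how much an investor can earn by taking over a widely held firm if he may approach its shareholders repeatedly. A tender offer is an invitation to all remaining shareholders to sell their shares. The investor's stake is the number of shares he holds, and a toehold is a stake acquired before he bids for control. A shareholder who does not sell enjoys the improvement of the firm for free, and Grossman and Hart \cite{GH80} showed that with atomistic shareholders this leaves no profit to the investor. Bagnoli and Lipman \cite{BL88} showed that with finitely many shareholders a single offer is profitable. In their symmetric equilibrium the profit $\Pi_0$ has order $\sqrt N$, out of a total gain $N$. Can a more elaborate way of buying the shares earn more? And how much is left if the investor cannot promise that an offer is his last? For toeholds and other responses to free riding see Shleifer, Vishny \cite{SV86}, Kyle, Vila \cite{KV91}, Holmstr\"om, Nalebuff \cite{HN92}, Gomes \cite{G01}, Betton, Eckbo, Thorburn \cite{BET09}, Ekmekci, Kos \cite{EK16}, and, for contests between rival bidders, Naboulsi \cite{N26}.

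Two papers are closest to this one. Banakh, Banakh, Vovk and Trisch \cite{BBVT} compared a single offer with an offer preceded by the purchase of one share. They found that the two strategies have the same profit and the same optimal probability of tendering. The second coincidence is our starting point. Harrington and Prokop \cite{HP93} introduced the game in which a failed offer can be followed by another one. They found numerically that offers rise with the stake and that the premium exceeds the static one. They also proved that the profit in the equilibria they study vanishes as the time between offers tends to zero. To our knowledge, neither the optimal strategy with commitment nor the equilibrium profit at a given discount factor has been determined analytically.

We keep the assumptions of one share per shareholder, final sales and symmetric behavior of shareholders. Our approach represents any sequence of offers by a single family of random clocks, one for each shareholder. The models and results are stated in Section~\ref{s:models}. Theorem~\ref{t:commit} expresses the profit through one order statistic of the clocks. It shows, for all $K<N$, that a single offer is optimal among all adaptive sequences of offers. This is a takeover analogue of the virtual value formula of Myerson \cite{M81} and of Stokey's theorem on intertemporal price discrimination \cite{S79}, although here nobody has private information.

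Theorems~\ref{t:nocommit} and \ref{t:toehold} concern the game of \cite{HP93} for large $N$, with $K/N$ bounded away from $0$ and $1$. By Theorem~\ref{t:nocommit}, every symmetric equilibrium yields $(1-\delta)\Pi_0$ up to a bounded error. For fixed $\delta$ it gives the profit, the prices and the probability of takeover up to exponentially small errors. Theorem~\ref{t:toehold} treats the case where $(1-\delta)\Pi_0$ has a finite positive limit. It finds the limiting set of profits and the thresholds below which toeholds are bought. These two theorems are proved in Sections~\ref{s:bounds} and \ref{s:toehold}, and Section~\ref{s:concl} concludes.

\section{Models}\label{s:models}

A firm has $N$ shares. A share is worth $0$ under the incumbent management and $1$ once the investor holds at least $K$ shares, where $1\le K<N$. The investor starts with a stake $t<K$, and each of the other shares belongs to a different shareholder. All players are risk neutral and have the discount factor $\delta\in(0,1]$. We put
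$$L=N-K,\qquad m=N-t,\qquad k=K-t,\qquad \sigma_*=K/N,$$
so that $m-k=L\ge1$. For $\sigma\in[0,1]$ let
$$P_t(\sigma)=\Pr(\Bin(m,\sigma)\ge k),\qquad X_t(\sigma)=\Pr(\Bin(m-1,\sigma)\ge k).$$
The function $X_t$ increases strictly from $0$ to $1$. So a single unconditional offer at the price $X_t(\sigma)$ has a unique symmetric equilibrium, in which each shareholder sells with probability $\sigma$ and gets $X_t(\sigma)$. The investor's payoff, including the value of his initial stake, is
$$V_t(\sigma)=NP_t(\sigma)-mX_t(\sigma).$$
We write $P_t,X_t,V_t$ for the values at $\sigma=\sigma_*$. In particular,
$$\Pi_0:=V_0=K\binom NK\sigma_*^K(1-\sigma_*)^L,$$
and by Stirling's formula $\Pi_0\sim\sqrt{NK/(2\pi L)}$ as $K,L\to\infty$.
\smallskip

$\mathbf 0$. In the {\em model with commitment} the investor runs a {\em campaign} consisting of rounds $j=1,2,\dots$. In each round every remaining shareholder either sells or keeps her share. Sales are final, and the investor takes control in the first round $J$ in which his stake reaches $K$. We put $w=\delta^{J-1}$, with $w=0$ if there is no such round.

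The terms of a round may depend on the earlier sales and on a random element $\xi$, which carries the investor's randomization and any public signals. Payments to sellers may be deferred or contingent, as long as their discounted sum is integrable. A shareholder who does not sell neither makes nor receives payments. We require two things.
\begin{itemize}
\item {\em Symmetry}: given $\xi$ and the earlier sales, the remaining shareholders sell in round $j$ independently with a common probability $\sigma_j$.
\item {\em Participation}: the expected payoff of shareholder $i$ exceeds her payoff from deviating to never selling by some $r_i\ge0$.
\end{itemize}
Waiting and quitting correspond to $\sigma_j=0$. Handing a share back when the campaign ends is a contingent payment, so the last offer may be restricted or conditional on control.

Give the shareholders independent clocks $U_1,\dots,U_m$, uniform on $(0,1)$ and independent of $\xi$. Put $\tau_0=0$ and $1-\tau_j=(1-\tau_{j-1})(1-\sigma_j)$, and let shareholder $i$ sell in round $j$ if $\tau_{j-1}<U_i\le\tau_j$. Given the past, the remaining clocks are independent and uniform on $(\tau_{j-1},1)$, so this reproduces the law of the campaign.

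Let $u_1<\dots<u_k$ be the $k$ smallest clocks, let $i_1,\dots,i_k$ be their owners, and put $T=u_k$. Then $J$ is the first $j$ with $\tau_j\ge T$. All sales before round $J$ are made by shareholders among $i_1,\dots,i_{k-1}$. Hence $J$ is a function of $\xi$ and of the {\em record} $(i_1,u_1,\dots,i_k,u_k)$. If shareholder $i$ never sells, then $J$ is the same function of $\xi$ and of the record of the other $m-1$ clocks. Denote expectation in that case by $\E_i$.

Under $\E$ the record has density $(1-u_k)^L$. Under $\E_i$ it has density $(1-u_k)^{L-1}$ if $i\notin\{i_1,\dots,i_k\}$, and $0$ otherwise. Exactly $L$ shareholders are missing from each record. Therefore
\begin{equation}\label{eq:LR}
\sum_{i=1}^m\E_i f=\E\Big[\frac{L}{1-T}\,f\Big]
\end{equation}
for every nonnegative function $f$ of $\xi$ and the record.

The payoffs of all players add up to $N\E w$, and shareholder $i$ gets $\E_iw+r_i$. (This accounting is standard in contracting with externalities \cite{S99}.) By (\ref{eq:LR}) the investor gets $\E[w\varphi(T)]-\sum_ir_i$, where
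$$\varphi(T)=N-\frac L{1-T}=\frac{N(\sigma_*-T)}{1-T}.$$
For a single offer this gives
\begin{equation}\label{eq:static}
V_t(\sigma)=\E\big[\varphi(T)\,\mathbf 1_{T\le\sigma}\big].
\end{equation}
The law of $T$ does not depend on the campaign, $0\le w\le1$, and $\varphi$ is positive exactly on $(0,\sigma_*)$. We have proved the following theorem.

\begin{theorem}\label{t:commit}
Let $0\le t<K<N$ and $0<\delta\le1$. In every campaign satisfying symmetry and participation, the investor's expected payoff is
$$V=\E[w\varphi(T)]-\sum_{i=1}^mr_i=V_t-\E\Big[|\varphi(T)|\cdot\big|w-\mathbf 1_{T\le K/N}\big|\Big]-\sum_{i=1}^mr_i.$$
Thus $V\le V_t$, and the bound is attained by a single unconditional offer at the price $X_t$. In particular, an investor without a stake can earn $\Pi_0$ and no more.
\end{theorem}

\begin{remark}
The function $\varphi$ does not depend on $t$. This explains why the two strategies of \cite{BBVT} have the same optimal probability of tendering.
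\end{remark}

$\mathbf 1$. In the {\em model without commitment} \cite{HP93} we assume $\delta<1$. In every round until he obtains control, the investor posts a price $X\in[0,1]$ and buys all shares tendered at that price. An {\em equilibrium} is a subgame perfect equilibrium in which all remaining shareholders use the same strategy. Strategies may be mixed and may depend on the whole history of prices and numbers of shares sold. An equilibrium is {\em stationary} if the investor's strategy depends only on his current stake, and that of the shareholders only on the stake and the current price. We put
$$x_N=(1-\delta)\Pi_0.$$

\begin{theorem}\label{t:nocommit}
For every $\kappa\in(0,\frac12)$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$, $\kappa\le K/N\le1-\kappa$ and $0<\delta<1$, then a stationary equilibrium exists, and every equilibrium and its payoff $V$ to the investor satisfy:
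\begin{enumerate}
\item If $t=0$, then $|V-x_N|\le5$.
\item If $t=0$ and $\delta\le1-\frac1N$, then
$$x_N-e^{-cN}\le V\le x_N+\frac{(1-x_N)^+}e+\frac1N.$$
\item Suppose that $t\ge2$, or that $t=1$ and $\delta\le1-\frac1N$, or that $t=0$ and $x_N\ge1+\frac2N$. Then, with errors at most $e^{-cN}$,
\begin{itemize}
\item the first price is almost surely $\delta+(1-\delta)X_t$;
\item the probability of takeover is $P_t$ after one round and $1$ after two;
\item the payoff is $V=\delta t+(1-\delta)V_t$.
\end{itemize}
\end{enumerate}
\end{theorem}

Call an offer a {\em bid} if shareholders accept it with probability $\sigma\ge\sigma_*/2$, and a {\em toehold offer} otherwise. A toehold offer made without a stake has an exponentially small chance of bringing control. A {\em toehold equilibrium} is an equilibrium for $t=0$ that opens with a toehold offer with positive probability.

\begin{theorem}\label{t:toehold}
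Let $t=0$ and $N\to\infty$, with $K/N$ bounded away from $0$ and $1$, and let $\delta$ vary so that $x_N\to x\in(0,\infty)$.
\begin{enumerate}
\item The set of equilibrium profits converges in the Hausdorff metric to the interval $[x,\,x+(1-x)^+/e]$.
\item For all large $N$, a toehold equilibrium exists if $x<1$ and does not exist if $x>1$.
\item For all large $N$, a stationary toehold equilibrium exists if $x<\frac1{e-1}$ and does not exist if $x>\frac1{e-1}$. In the first case there is one in which the investor makes toehold offers until somebody sells, and then bids. The law of his toehold converges to the Poisson law with parameter $\lambda$ conditioned to be positive, where $\lambda/(1-e^{-\lambda})=1+x$.
\end{enumerate}
\end{theorem}

\begin{remark}
As $x\to0$ we have $\lambda\to0$. So the one-share toehold, which is an assumption in \cite{BBVT}, appears here as a limiting equilibrium outcome.
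\end{remark}

\subsection{\bf An example with 3 shareholders}
Let $N=3$, $K=2$, $t=0$ and $\delta=1$. Then $T$ has density $6u(1-u)$. A campaign with fixed probabilities $\sigma_1,\sigma_2$ and indifferent shareholders earns
$$\int_0^\tau\Big(3-\frac1{1-u}\Big)6u(1-u)\,du=6\tau^2(1-\tau),\qquad \tau=1-(1-\sigma_1)(1-\sigma_2).$$
\begin{itemize}
\item A single offer with $\sigma_1=\frac23$ earns $\frac89$, as in \cite{BBVT}.
\item Two offers with $\sigma_1=\frac13$ and $\sigma_2=\frac12$ also earn $\frac89$.
\item If $\sigma_1=\frac13$ and the investor is known to reoptimize his last offer, then $\sigma_2=\frac23$ and he earns only $\frac{196}{243}$.
\end{itemize}

\section{Bounds for the parameters of the model without commitment}\label{s:bounds}

From now on $\kappa\le K/N\le1-\kappa$, $N$ is large in terms of $\kappa$, and $\e=1-\delta>0$. A quantity is {\em negligible}, written $\negl$, if its absolute value is at most $Ce^{-cN}$ with $C,c>0$ depending only on $\kappa$. By Hoeffding's inequality \cite{H63}, a binomial variable with at most $N$ trials deviates from its mean by $\gamma N$ or more with probability at most $2e^{-2\gamma^2N}$.

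We measure payoffs in units of delay. Let
$$D=\frac{1-w}\e=\sum_{j\ge1}\delta^{j-1}\mathbf 1_{J>j},\qquad \alpha=\E D,\qquad\beta=\bE D,$$
where $\bE$ is the expectation when a given shareholder never sells. Both $\alpha$ and $\beta$ lie in $[0,1/\e]$. In an equilibrium, keeping the share is a best reply in every round: if $\sigma<1$ it is played with positive probability, and if $\sigma=1$ it yields $1$. Since $\delta<1$, never selling is optimal. So each shareholder gets $1-\e\beta$, and
$$V=t+\e G,\qquad\text{where } G=m\beta-N\alpha.$$
The static counterparts of $\alpha,\beta,G$ are
$$z_t(\sigma)=1-P_t(\sigma),\quad y_t(\sigma)=1-X_t(\sigma),\quad g_t(\sigma)=my_t(\sigma)-Nz_t(\sigma)=V_t(\sigma)-t.$$
Again we omit the argument when $\sigma=\sigma_*$. By Theorem~\ref{t:commit}, $g_t\ge g_t(\sigma)$ for all $\sigma$, and in particular $g_t\ge g_t(1)=0$. Our aim is to bound
$$d=G-g_t\qquad\text{and}\qquad h=\beta-y_t.$$
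For $t=0$ we have $V=x_N+\e d$.

Within an equilibrium at the stake $t$, an {\em offer} consists of a first price $X$, the response $\sigma$ to it, and the continuation equilibria. We define $\alpha,\beta,G,d,h$ for offers as well. The optimality of the response gives
\begin{equation}\label{eq:price}
X\le1-\e\beta,\qquad\text{with equality if }\sigma>0.
\end{equation}
An offer is {\em optimal} if it gives the investor his equilibrium payoff. The parameters of an equilibrium are averages of those of its optimal offers, and opening with one optimal offer for sure is again an equilibrium.

Let $q=1-\sigma$, $p_i=\binom mi\sigma^iq^{m-i}$ and $\bar p_i=\binom{m-1}i\sigma^iq^{m-1-i}$. Marking the continuation after $i$ sales by the superscript $(i)$, we have
\begin{equation}\label{eq:rec}
\alpha=z_t(\sigma)+\delta\sum_{i<k}p_i\alpha^{(i)},\qquad\beta=y_t(\sigma)+\delta\sum_{i<k}\bar p_i\beta^{(i)}.
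\end{equation}
By (\ref{eq:price}) and (\ref{eq:rec}), the price $1$ forces $\sigma=1$ and $G=0$. Hence $G\ge0$ and $\alpha\le\beta$ in every equilibrium.

Put $\hat\sigma=1-q(1-\sigma_*)\ge\sigma_*$. Two rounds with probabilities $\sigma$ and $\sigma_*$ amount to one with probability $\hat\sigma$. So $\sum_{i<k}p_iz_{t+i}=z_t(\hat\sigma)$ and $\sum_{i<k}\bar p_iy_{t+i}=y_t(\hat\sigma)$. Using $(m-i)p_i=mq\bar p_i$, we rewrite (\ref{eq:rec}) as
\begin{equation}\label{eq:dh}
\begin{aligned}
d&=g_t(\sigma)+\delta g_t(\hat\sigma)-g_t+\delta\sum_{i<k}\big(p_id^{(i)}+m\sigma\bar p_ih^{(i)}\big),\\
h&=y_t(\sigma)+\delta y_t(\hat\sigma)-y_t+\delta\sum_{i<k}\bar p_ih^{(i)}.
\end{aligned}
\end{equation}

\begin{lemma}\label{l:exist}
Fix a stationary equilibrium for the stakes above $t$. Given a pair $(\alpha,\beta)$, use it as $(\alpha^{(0)},\beta^{(0)})$ in {\rm(\ref{eq:rec})} to define $\alpha(\sigma),\beta(\sigma)$ and $G(\sigma)$. Suppose that $(\alpha,\beta)$ is a convex combination of the pairs $(\alpha(\sigma),\beta(\sigma))$ at maximizers of $G(\sigma)$. Then the equilibrium extends to a stationary one at the stake $t$, with parameters $(\alpha,\beta)$, in which only maximizers are induced. Such a pair always exists.
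\end{lemma}

\begin{proof}
The pair solves an average of the equations (\ref{eq:rec}), so it lies in $[0,1/\e]^2$. The function $\beta(\sigma)$ is continuous and $\beta(1)=0$. To a price $X<1-\e\beta(0)$ assign the response $0$. To any other price assign a solution $\sigma$ of $X=1-\e\beta(\sigma)$, choosing a maximizer of $G$ when possible. These responses are optimal for the shareholders. Maximizers with the same price have the same $\beta(\sigma)$ and $\alpha(\sigma)$. So the investor can realize the given convex combination by mixing prices, and no price gives him more. The one-shot deviation principle proves the first claim.

For the second, apply Kakutani's theorem on $[0,1/\e]^2$ to the correspondence sending $(\alpha,\beta)$ to the convex hull of the pairs at maximizers.
\end{proof}

\begin{lemma}\label{l:stable}
If $g_t-g_t(\sigma)$ is negligible, then so are $z_t(\sigma)-z_t$ and $y_t(\sigma)-y_t$.
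\end{lemma}

\begin{proof}
Let $A$ be the event that $T$ lies between $\sigma$ and $\sigma_*$. By (\ref{eq:static}), $\Lambda:=g_t-g_t(\sigma)=\E[|\varphi(T)|\mathbf 1_A]$. The density of $T$ is at most $N$, and $|\varphi(T)|\ge N|T-\sigma_*|$. So $\Pr(|\varphi(T)|\le r)\le2r$, and
$$|z_t(\sigma)-z_t|=\Pr(A)\le\inf_{r>0}\,(2r+\Lambda/r)\le3\sqrt\Lambda.$$
Finally, $m(y_t(\sigma)-y_t)=N(z_t(\sigma)-z_t)-\Lambda$.
\end{proof}

\begin{lemma}\label{l:large}
In every equilibrium at a stake $t\ge K/4$, the numbers $\alpha,\beta,z_t,y_t$, and hence $d,h$, are negligible.
\end{lemma}

\begin{proof}
Let $B\le1/\e$ be the supremum of $\beta$ over all these stakes and equilibria. We have
$$D^2=\sum_j\delta^{j-1}\mathbf 1_{J>j}\Big(\delta^{j-1}+2\sum_{i>j}\delta^{i-1}\mathbf 1_{J>i}\Big).$$
Conditioning the $j$th term on the first $j$ rounds gives $\bE D^2\le\beta(1+2B)$. By (\ref{eq:LR}), $\alpha=\frac mL\bE[D(1-T)]$, so
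$$0\le G=\frac{mN}L\,\bE[D(T-\sigma_*)].$$

Let $\gamma=\kappa^2/8$ and $A=\{T>\sigma_*-\gamma\}$. Then $\bE\mathbf 1_A=\Pr(\Bin(m-1,\sigma_*-\gamma)<k)$ is negligible, because
$$(m-1)(\sigma_*-\gamma)\ge k+t(1-\sigma_*)-1-\gamma N\ge k+\gamma N-1.$$
Since $T-\sigma_*\le-\gamma+2\cdot\mathbf 1_A$, the Cauchy--Schwarz inequality gives
$$\gamma\beta\le2\bE[D\mathbf 1_A]\le2\sqrt{\beta(1+2B)\,\bE\mathbf 1_A}.$$
Thus $B\le(1+2B)\cdot\negl$, and so $B$ is negligible. It remains to note that $\alpha\le\beta$ and $z_t\le y_t\le\bE\mathbf 1_A$.
\end{proof}

\begin{lemma}\label{l:bid}
Let $t<K/4$, and suppose that $\beta\le6N$ in all equilibria at stakes $\ge t$. Then at the stake $t$:
\begin{enumerate}
\item every bid has $\alpha=z_t(\sigma)+\negl$ and $\beta=y_t(\sigma)+\negl$, and leaves the stake below $K/4$ with negligible probability;
\item every equilibrium has $d\ge-\negl$;
\item for every optimal bid, $d$, $h$ and $P_t(\sigma)-P_t$ are negligible.
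\end{enumerate}
\end{lemma}

\begin{proof}
1. The expected stake after a bid is at least $(K-1)/2$, even if one shareholder never sells. So the terms of (\ref{eq:rec}) with $t+i<K/4$ have negligible total weight, and their values are at most $6N$. The other terms are negligible by Lemma~\ref{l:large}.

2. Let the investor post $X=1-\e y_t$. By (\ref{eq:price}) and (\ref{eq:rec}), the response satisfies $y_t(\sigma)\le\beta\le y_t$. Hence $\sigma\ge\sigma_*$ and $\beta=y_t$. By the first part $\alpha\le z_t+\negl$, so this offer has $G\ge g_t-\negl$.

3. By the first two parts, $g_t-\negl\le G=g_t(\sigma)+\negl$. Apply Lemma~\ref{l:stable}.
\end{proof}

Fix a negligible $\eta>0$ that exceeds the bounds in Lemmas~\ref{l:large} and \ref{l:bid}. Call a stake {\em regular} if $|d|,|h|\le\eta$ in all equilibria at that stake. The number $\eta$ stays fixed, so errors will not accumulate in the induction on $t$. At a regular stake $\beta\le2$.

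\begin{lemma}\label{l:crude}
If $2\le t<K/4$ and all larger stakes are regular, then $\beta\le6N$ in every equilibrium at the stake $t$.
\end{lemma}

\begin{proof}
Let $\Phi\in[0,\infty)$ be the supremum of $G+2\beta=(m+2)\beta-N\alpha$ over these equilibria. Expand this expression for an offer by (\ref{eq:rec}), and note that $m+2\le N$. The static terms contribute at most $N(1-z_t(\sigma))\le N(1-p_0)$. The terms with $i\ge1$ contribute at most $2N(1-p_0)$. Since $G^{(0)}\ge0$, the term with $i=0$ is
$$\delta\bar p_0\big(qG^{(0)}+(2+m\sigma)\beta^{(0)}\big)\le\delta\bar p_0\Big(1+\frac{m\sigma}2\Big)\Phi=\delta\Big(p_0+\frac{p_1}m+\frac{p_1}2\Big)\Phi.$$
Put $s=(1-p_0)/4$. As $m\ge4$ and $p_1\le1-p_0$, the total is at most $12Ns+(1-s)\delta\Phi$. Hence $\Phi\le\max\{12N,\delta\Phi\}$, which gives $\Phi\le12N$.
\end{proof}

Now consider an offer with $\sigma\le\sigma_*/2$ at a stake $t<K/4$, all larger stakes being regular. The expected stake after it is at most $3K/4$, so $y_t(\sigma)$ and $z_t(\sigma)$ equal $1-\negl$. Write $d',h'$ for $d^{(0)},h^{(0)}$ and put $v=t+\e g_t$. Then (\ref{eq:dh}) becomes
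\begin{equation}\label{eq:toe}
\begin{aligned}
d&=-v-a(\sigma)+\delta(p_0d'+p_1h')+\negl,\\
h&=1-b(\sigma)+\delta\bar p_0h'+\negl,
\end{aligned}
\end{equation}
where $a(\sigma)=\delta(g_t-g_t(\hat\sigma))\ge0$ and $b(\sigma)=y_t-\delta y_t(\hat\sigma)\ge0$.

Here $v$ is the cost of a round of delay to the investor, while its cost to a shareholder is at most $1$. The next lemma shows that delay cannot be sustained if the first cost is slightly larger than the second. As in the recursive theory of repeated games \cite{APS90}, we bound the whole equilibrium set at once.

\begin{lemma}\label{l:main}
Let $t<K/4$. Suppose that all larger stakes are regular and that $\beta\le6N$ in every equilibrium at the stake $t$. Then each of these equilibria satisfies
$$\e d\le\frac1e\Big(\frac m{m-1}-v\Big)^++\negl.$$
If $v\ge1+\frac2m$, then all optimal offers are bids and $t$ is regular.
\end{lemma}

\begin{proof}
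Put $\theta_*=\frac m{m-1}$ and $\omega(\theta)=\big(\frac{m+\theta}{m+\theta_*}\big)^m$. The function $\omega$ is increasing and convex, with $\omega(\theta_*)=1$ and $\omega'(\theta_*)=1/\theta_*$. Hence $\omega(\theta)\ge\theta/\theta_*$ for all $\theta\ge0$. Also $\omega(0)=(1-\frac1m)^m\in[\frac14,\frac1e]$. We claim that
\begin{equation}\label{eq:omega}
\theta-v\le\omega(\theta)(\theta_*-v)\qquad\text{for }0\le\theta\le\theta_*.
\end{equation}
If $v\le\theta_*$, this follows from $\theta-v\le\frac\theta{\theta_*}(\theta_*-v)$. If $v>\theta_*$, it follows from $\omega(\theta)\le1$.

Let $H$ be the supremum of $(d+\eta+\theta h)/\omega(\theta)$ over $\theta\in[0,\theta_*]$ and all equilibria at the stake $t$. By Lemma~\ref{l:bid}(2), $d+\eta\ge0$, so $0\le H<\infty$. For $\theta>\theta_*$ the same inequality gives
$$d+\eta+\theta h\le\frac\theta{\theta_*}(d+\eta+\theta_*h)\le\omega(\theta)H.$$
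Thus $d+\theta h\le\omega(\theta)H$ in every equilibrium and for every $\theta\ge0$.

Let $\theta\in[0,\theta_*]$. An optimal bid has $d+\eta+\theta h\le16\eta\,\omega(\theta)$ by Lemma~\ref{l:bid}(3). For a toehold offer put $\theta'=(\theta+m\sigma)/q$. Then $m+\theta'=(m+\theta)/q$, and so $q^m\omega(\theta')=\omega(\theta)$. By (\ref{eq:toe}),
\begin{equation}\label{eq:step}
d+\theta h\le\theta-v+\delta q^m(d'+\theta'h')+\negl\le\theta-v+\delta\omega(\theta)H+\negl.
\end{equation}
Together with (\ref{eq:omega}) this gives
\begin{equation}\label{eq:H}
H\le\max\{16\eta,\ \theta_*-v+\delta H+\negl\}.
\end{equation}
Hence $\e H\le(\theta_*-v)^++\negl$. The first claim follows because $d\le\omega(0)H\le H/e$.

If $v\ge1+\frac2m$, then $\theta_*-v\le-\frac1{2N}$. The second entry in (\ref{eq:H}) is then smaller than $H$, so $H\le16\eta$. By (\ref{eq:step}) with $\theta=0$, every toehold offer has $d\le-1+\negl<-\eta$ and is not optimal. By Lemma~\ref{l:bid}(3), $t$ is regular.
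\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nocommit}]
Stationary equilibria exist by Lemma~\ref{l:exist} and downward induction on $t$. All stakes $t\ge K/4$ are regular by Lemma~\ref{l:large}. Since $v\ge t$, Lemmas~\ref{l:crude} and \ref{l:main} show by downward induction that all stakes $t\ge2$ are regular.

Let $\e\ge1/N$, so that $\beta\le N$ at all stakes. The variable $T$ is the $(L+1)$th largest clock. Deleting a clock cannot increase it, and $\varphi$ is decreasing, so $V_1\ge V_0$. For $t=1$ we get $v\ge1+(\Pi_0-1)/N\ge1+\frac2m$, and this stake is regular by Lemma~\ref{l:main}. For $t=0$ we have $v=x_N$ and $V=x_N+\e d$, so Lemmas~\ref{l:bid}(2) and \ref{l:main} give statement (2). If $x_N\ge1+\frac2N$, then $\e\ge1/N$ because $\Pi_0\le N$, and the last part of Lemma~\ref{l:main} applies to $t=0$.

Thus, in each case of statement (3), an optimal offer is covered either by Lemma~\ref{l:large} or by Lemma~\ref{l:bid}(3). It has $\sigma>0$, and $d$, $h$, $P_t(\sigma)-P_t$ are negligible. By (\ref{eq:price}) its price is $1-\e(y_t+h)=\delta+\e X_t+\negl$. Its payoff is $t+\e(g_t+d)=\delta t+\e V_t+\negl$. Except with negligible probability, the stake after it is at least $K/4$, and then the next round fails with negligible probability by Lemma~\ref{l:large}. This proves (3), after decreasing $c$ to absorb the constants.

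Statement (1) follows from (2) if $\e\ge1/N$. Let $\e<1/N$, so that $x_N\le1$. Let $J'$ be the round in which the stake reaches $2$, and let $w'=\delta^{J'-1}\ge w$. Stakes $\ge2$ are regular, so $\bE w\ge\delta(1-2\e)\bE w'\ge\bE w'-3\e$. Apply (\ref{eq:LR}), with threshold $2$ in place of $K$, to the play stopped at $J'$. With $T'$ the second smallest clock, we get
$$0\le V=N\E w-N\bE w\le\E\Big[w'\Big(N-\frac{N-2}{1-T'}\Big)\Big]+3N\e\le5.\qedhere$$
\end{proof}

\section{Equilibria with a toehold}\label{s:toehold}

In this section we prove Theorem~\ref{t:toehold}. Under its assumptions $\e$ has order $N^{-1/2}$. So all positive stakes are regular, and (\ref{eq:toe}) holds at $t=0$ with $v=x_N$. The proofs of (\ref{eq:toe}) and Lemma~\ref{l:bid}(1) apply to any pair $(\alpha^{(0)},\beta^{(0)})\in[0,1/\e]^2$, whether or not it comes from an equilibrium.

Write $\sigma=\lambda/N$. Uniformly for bounded $\lambda$ we have
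\begin{equation}\label{eq:lim}
p_0,\bar p_0\to e^{-\lambda},\qquad p_1\to\lambda e^{-\lambda},\qquad a(\sigma),b(\sigma)\to0.
\end{equation}
For the last two limits, note that the interval $[\sigma_*,\hat\sigma]$ has length at most $\lambda/N$ and that $\varphi$ is bounded on it. The beta densities of $T$ under $\E$ and $\bE$ are $O(\sqrt N)$ by Stirling's formula. For large $\lambda$ we shall use $p_0\le e^{-\lambda}$ and $p_1\le\lambda e^{-\lambda/2}$.

\begin{proof}[Proof of Theorem~\ref{t:toehold}]
1. {\em An equilibrium without a toehold.} Fix a stationary equilibrium for the positive stakes. Take the fixed point of Lemma~\ref{l:exist} at $t=0$, but with $\sigma$ restricted to $[\sigma_*/2,1]$. On this interval $G(\sigma)=g_0(\sigma)+\negl$. So Lemma~\ref{l:stable} shows that $d$ and $h$ are negligible. By (\ref{eq:toe}), a toehold offer has $d(\sigma)\le-x_N+\negl<d$, and the restriction does not bind. We obtain a stationary equilibrium $\mathcal E_0$ that opens with a bid and yields $x_N+\negl$.
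\smallskip

2. {\em Statements {\rm(1)} and {\rm(2)}.} For $x\ge1$ they follow from Theorem~\ref{t:nocommit}. Let $x<1$. We use $\mathcal E_0$ as a punishment, in the manner of Ausubel and Deneckere \cite{AD89}.

Fix $\rho\in(0,1-x)$. Prescribe $\lambda=1$ in the first round and $\lambda=\e(1-\rho)/\rho$ in later rounds, as long as nobody has sold. The prescribed prices are $1-\e\beta$, which make the shareholders indifferent. After a sale, or as soon as any other price is posted, play follows $\mathcal E_0$.

The parameters $d',h'$ of the later rounds solve (\ref{eq:toe}) with $(d,h)=(d',h')$. In these rounds both $1-\delta p_0$ and $1-\delta\bar p_0$ are asymptotic to $\e/\rho$. Hence
$$\e h'\to\rho,\qquad p_1h'\to1-\rho,\qquad\e d'\to\rho(1-\rho-x)>0.$$
For the first round, (\ref{eq:toe}) then gives $\e d\to\rho(2-\rho-x)/e>0$. A deviation gives the investor at most the profit of $\mathcal E_0$, so for large $N$ this is a toehold equilibrium.

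As $\rho$ runs over $(0,1-x)$, the limiting profit $x+\rho(2-\rho-x)/e$ runs over $(x,\,x+(1-x)/e)$. Together with Theorem~\ref{t:nocommit}(2) this proves both statements.
\smallskip

3. {\em Necessity in statement {\rm(3)}.} Let
$$\chi(\lambda)=\frac{\lambda}{1-e^{-\lambda}}-1=\frac{e^{-\lambda}-1+\lambda}{1-e^{-\lambda}}.$$
This function is increasing, with $\chi(0+)=0$ and $\chi(1)=\frac1{e-1}$. Suppose that stationary toehold equilibria exist for infinitely many $N$. We show that $x\le\chi(1)$.

By stationarity, $d',h'$ in (\ref{eq:toe}) are the parameters $d,h$ of the equilibrium. So an optimal toehold offer satisfies
\begin{equation}\label{eq:opt}
(1-\delta p_0)d\le-x_N+\delta p_1h+\negl.
\end{equation}
As $d\ge-\eta$, this gives $h\ge x/2$. As $\delta p_1\le1-\delta p_0$, it also gives $d\le h$. Pass to a subsequence on which $d/h\to r\in[0,1]$ and $1/h\to\nu<\infty$.

We first check that the investor can induce any fixed $\lambda>0$ in the limit. Let $h(\sigma)$ be given by (\ref{eq:dh}) with the stationary continuations. It is the sum of a nonincreasing function of $\sigma$, the term $\delta h(1-\sigma)^{N-1}$, and a negligible term. Let the investor post the price $1-\e(y_0+h(\lambda/N))$. By (\ref{eq:price}), the response $\tilde\sigma$ has $h(\tilde\sigma)\le h(\lambda/N)$, with equality if $\tilde\sigma>0$. Since $h\ge x/2$, the difference $(1-\tilde\sigma)^{N-1}-(1-\lambda/N)^{N-1}$ tends to $0$. So $N\tilde\sigma\to\lambda$.

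This deviation is not profitable. Dividing (\ref{eq:toe}) by $h$ and using (\ref{eq:lim}), we get
$$r\ge-x\nu+e^{-\lambda}(r+\lambda)\qquad\text{for all }\lambda\ge0.$$
By (\ref{eq:opt}), the reverse inequality holds at every limit point $\lambda\in[0,\infty]$ of the values $N\sigma$ of optimal toehold offers. The function $e^{-\lambda}(r+\lambda)$ has the unique maximizer $\lambda_0=1-r$. Hence these values converge uniformly to $\lambda_0$, and
$$x\nu=e^{-\lambda_0}-1+\lambda_0.$$

Let $\langle\cdot\rangle$ be the average over the investor's first offer, conditional on its being a toehold offer. Optimal bids have $h(\sigma)\le\eta<h$, so $h\le\langle h(\sigma)\rangle$. By (\ref{eq:toe}),
\begin{equation}\label{eq:wait}
h\,\langle1-\bar p_0\rangle\le1+\negl.
\end{equation}
If $\lambda_0>0$, this gives $\nu\ge1-e^{-\lambda_0}$, and so $x\le\chi(\lambda_0)\le\chi(1)$.

If $\lambda_0=0$, then $d/h\to1$, and (\ref{eq:opt}) gives $x_N\le(1-p_0)(h-d)+\negl$. Average this inequality and use $1-p_0\le2(1-\bar p_0)$ and (\ref{eq:wait}). We get $x_N\le3(1-d/h)+\negl\to0$, which contradicts $x>0$.
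\smallskip

4. {\em Sufficiency in statement {\rm(3)}.} Let $x=\chi(\lambda_*)$ with $0<\lambda_*<1$, and put $h_*=1/(1-e^{-\lambda_*})$. Consider the function
$$f(\lambda,h)=\frac{\lambda e^{-\lambda}h-x}{1-e^{-\lambda}}.$$
Its derivative in $\lambda$ has the sign of $x-h(e^{-\lambda}-1+\lambda)$. So it has a unique maximizer $\lambda(h)$, which is continuous and decreasing in $h$, and $\lambda(h_*)=\lambda_*$. The maximum equals $h(1-\lambda(h))$. Choose a compact interval $I\subset(0,\infty)$ around $h_*$ on which this maximum is positive.

The map $F(h)=1/(1-e^{-\lambda(h)})$ is increasing, and $F(h)/h=\chi(\lambda(h))/x$. This ratio exceeds $1$ for $h<h_*$ and is below $1$ for $h>h_*$. Hence $F$ maps $I$ into its interior, and $h_*$ is its only fixed point.

Fix a stationary equilibrium for the positive stakes. For $\sigma\le\sigma_*/2$ write the exact equations (\ref{eq:dh}) as
$$d(\sigma)=c_1(\sigma)+\delta(p_0d'+p_1h'),\qquad h(\sigma)=c_2(\sigma)+\delta\bar p_0h',$$
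where the continuous functions $c_1,c_2$ are estimated in (\ref{eq:toe}). For $h\in I$ let
$$d_N(h)=\max_{0\le\sigma\le\sigma_*/2}\frac{c_1(\sigma)+\delta p_1h}{1-\delta p_0}.$$
The numerator is negative when $\lambda$ lies outside a fixed compact subinterval of $(0,\infty)$. On that subinterval the quotient converges uniformly to $f$ by (\ref{eq:lim}). So, uniformly on $I$, the maximizers satisfy $N\sigma\to\lambda(h)$, and $d_N(h)\to h(1-\lambda(h))$.

Let $F_N(h)$ be the convex hull of the numbers $c_2(\sigma)/(1-\delta\bar p_0)$ at the maximizers. This correspondence is upper hemicontinuous and converges uniformly to $F$. For large $N$ it maps $I$ into $I$. By Kakutani's theorem it has a fixed point $h_N$, and $h_N\to h_*$.

Take $(d',h')=(d_N(h_N),h_N)$. Then $d(\sigma)\le d'$ on $[0,\sigma_*/2]$, with equality exactly at the maximizers above. Moreover,
$$h(\sigma)-h'=(1-\delta\bar p_0)\Big(\frac{c_2(\sigma)}{1-\delta\bar p_0}-h'\Big).$$
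Since $h'\in F_N(h')$, some mixture of the maximizers has average $h(\sigma)$ equal to $h'$. The corresponding pair $(\alpha,\beta)$ solves an average of (\ref{eq:rec}), so it lies in $[0,1/\e]^2$. By Lemma~\ref{l:bid}(1), bids have $d(\sigma)\le\negl<d'$.

Lemma~\ref{l:exist} now gives a stationary equilibrium whose offers at the stake $0$ all have $N\sigma\to\lambda_*$. So the law of the first positive stake converges to the Poisson law with parameter $\lambda_*$ conditioned to be positive. At every positive stake the investor bids, by Lemmas~\ref{l:large} and \ref{l:main}.
\end{proof}

\section{Conclusion}\label{s:concl}

When sales are final and shareholders behave symmetrically, repeated offers cannot raise the investor's profit above that of one optimal tender offer. For a simple majority among $2n+1$ shareholders this profit is $\Pi_0\approx\sqrt{n/\pi}$, at a price close to $\frac12$. Without commitment, for fixed $\delta$ and large $n$, every equilibrium opens with a bid at a price close to $\frac{1+\delta}2$. The bid fails about half of the time, a second offer close to $1$ then completes the takeover, and the profit falls to about $(1-\delta)\sqrt{n/\pi}$. Once this profit exceeds the gain on one share by $2/N$, the investor buys no toehold before bidding, although nothing forbids it.

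The restriction to symmetric behavior is essential, since asymmetric equilibria can give a profit close to $K$ already with one offer \cite{BL88}. Our results do not cover unequal holdings or repeated offers that return the tendered shares after a failure. We have also left open the boundary cases $x=1$ in Theorem~\ref{t:toehold}(2) and $x=\frac1{e-1}$ in Theorem~\ref{t:toehold}(3).

\end{document}
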